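# Minimax Expected Redundancy for Smooth Densities on an Interval: A Sharp Threshold and the Exact Constant Above It

Claude

*Autonomous unpublished manuscript*

***Abstract*— This correspondence studies the minimax expected redundancy $R_n$ of $n$ independent observations from a density on $[0,1]$ with Hölder smoothness $s\ge1$ and radius $C$, when no positive lower bound is imposed on the density. We show that Yu's lower bound of order $n^{1/(2s+1)}$ has the right order if and only if $C$ is at most an explicit number $C_s$. For every $C>C_s$, we prove that $R_n\sim\gamma\,(C^{1/(s+1)}-C_s^{1/(s+1)})\,n^{1/(s+1)}$, where $\gamma$ is the capacity of a Poisson channel with smooth inputs. On $[0,1]^d$, we find the limit of $n^{-d/(s+d)}R_n$ for all but countably many radii. For $d\ge3$ and sufficiently large $s$, we also find intervals of radii on which $R_n$ has orders strictly between $n^{d/(2s+d)}$ and $n^{d/(s+d)}$.**

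## I. Introduction

Minimax expected redundancy equals the capacity of the channel from the unknown source to the data. Yu [15] used this connection to prove a lower bound of order $n^{1/(2s+1)}$ for the class $LIP(s,C)$ of smooth densities on $[0,1]$. She conjectured that this order, and its analogue $n^{d/(2s+d)}$ on $[0,1]^d$, is optimal. The conjectured order is correct if the densities are also bounded away from zero [6], [14]. The definition of $LIP(s,C)$ has no such condition, however, and Birgé [2] showed that small densities can change estimation rates.

We determine exactly when Yu's order is correct, and we replace it by an asymptotic equality whenever it is not. Write $s=k+\nu\ge1$, with $k\ge0$ an integer and $0<\nu\le1$, and put
$$C_s=(\nu+1)(\nu+2)\cdots(\nu+k+1).$$
On $[0,1]$, the redundancy has order $n^{1/(2s+1)}$ for $0<C\le C_s$. For $C>C_s$,
$$R_n\sim\gamma_{s,1}\big(C^{1/(s+1)}-C_s^{1/(s+1)}\big)\,n^{1/(s+1)}.$$
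The constant $\gamma_{s,1}\in(0,\infty)$ is a Poisson channel capacity and does not depend on $C$. We do not have a closed form for it. For Lipschitz densities the threshold is $2$, and the formula reads $R_n\sim\gamma_{1,1}(\sqrt C-\sqrt2)\sqrt n$, with $1/6<\gamma_{1,1}<5/3$.

These statements follow from Theorem 1, which is uniform over bounded ranges of $C$. Theorem 2 extends the limit formula to $[0,1]^d$, outside a countable set of radii. Theorem 3 shows that further exponents occur when $d\ge3$ and $s$ is large.

## II. A Review

Logarithms are natural. For a class $\mathcal F$ of densities, the minimax expected redundancy is
$$R_n=\inf_{q_n}\sup_{f\in\mathcal F}\mathbb E_{f^n}\log(f^n/q_n),$$
where $q_n$ ranges over densities on $n$-tuples. We use the redundancy–capacity theorem in Kemperman's form [8] (see also [5]):
$$R_n=\sup_\mu I(f;X^n),\qquad f\sim\mu. \tag{1}$$
Here $\mu$ ranges over finitely supported priors on $\mathcal F$. The identity holds whenever the right side is finite, as it is for uniformly bounded densities on a cube.

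Yu [15] placed a uniform prior on a hypercube of perturbations of the uniform density. Her theorem gives, for $LIP(s,C)$ with any $s\ge1$ and $C>0$,
$$\liminf_{n\to\infty}n^{-1/(2s+1)}R_n>0. \tag{2}$$
For $s=1$, Yu and Speed [16] had obtained a matching upper bound for densities bounded away from zero. Haussler and Opper [6] and Yang and Barron [14] later derived orders of redundancy for general classes from metric entropy. Exact constants are known for some related Gaussian problems, such as prediction over ellipsoids [13].

Birgé [2] found that Hellinger rates for smooth densities deteriorate when the lower bound on the density is removed. For sufficiently large radii, the order $n^{d/(s+d)}$ is implicit in his work together with [6], [14], and we do not claim it as new. Patschkowski and Rohde [10] found a corresponding change in pointwise rates on the line at density level $n^{-s/(s+1)}$. Ray and Schmidt-Hieber [11] proved that equivalence with Gaussian white noise fails at this level. Their example $(s+1)x^s$ turns out to be the extremal density at our threshold. To our knowledge, the threshold, the exact asymptotics above it, and the intermediate exponents are new.

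Several of our tools have familiar origins. Poissonization was used for redundancy in [1]. Poisson channels were studied under a peak constraint in [7] and under spectral constraints in [12]. Successive quantization of Taylor polynomials comes from Kolmogorov and Tikhomirov [9], and adaptive dyadic partitions from Birman and Solomyak [3]. Lemma 3 is a version of the standard logarithmic cutoff. Lemmas 5 and 6 are in the spirit of Remez inequalities and of the covering estimates of integral geometry (cf. [4]).

## III. Minimax Redundancy for Smooth Density Classes: A Poisson Channel Proof

### A. The classes and the channel

Fix $d\ge1$ and $s=k+\nu\ge1$, and let $Q=[0,1]^d$. Write $D^iu$ for the $i$th derivative of $u$. The norm of a symmetric multilinear form $M$ is $|M|=\sup_{|w|=1}|M(w,\dots,w)|$. Put
$$[u]=\sup_{x\ne y}\frac{|D^ku(x)-D^ku(y)|}{|x-y|^\nu}.$$
The class $LIP_d(s,C)$ consists of the densities $f$ on $Q$ with
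$$|D^if|\le C\quad(1\le i\le k),\qquad [f]\le C.$$
For $d=1$ this is the class in [15]. Its members are $C$-Lipschitz and bounded by $1+C\sqrt d$, and it is compact in $C^k(Q)$. Denote its minimax redundancy by $R_n(C)$.

The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $s$, $d$, and positive lower and upper bounds for $C$. Constants $K_\varepsilon$ may also depend on $\varepsilon$. The volume of a set $E$ is $|E|$.

If $[u]\le1$ on a convex set and $P$ is the Taylor polynomial of degree $k$ at $z$, then
$$|D^i(u-P)(x)|\le K|x-z|^{s-i},\qquad 0\le i\le k. \tag{3}$$
If also $|u|\le b$ on a cube of side $L$, then (3) and the equivalence of norms on polynomials give, on that cube,
$$|D^iu|\le K(b+L^s)L^{-i}. \tag{4}$$

Let $\Lambda$ be a family of bounded nonnegative functions and $E$ a bounded measurable set. Let $\operatorname{Cap}(\Lambda;E)$ be the supremum, over finitely supported priors, of the mutual information between $\lambda\in\Lambda$ and a Poisson process on $E$ with intensity $\lambda$. We rescale the density class by setting
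$$T=(Cn)^{1/(s+d)},\qquad\Omega=[0,T]^d,\qquad\Lambda_n=\{C^{-1}T^sf(\cdot/T):f\in LIP_d(s,C)\}.$$
Each $\lambda\in\Lambda_n$ has $[\lambda]\le1$ and $\int_\Omega\lambda=n$.

*Lemma 1:*

(a) $\operatorname{Cap}(\Lambda;E)$ is monotone in both arguments and subadditive in $E$.

(b) $\operatorname{Cap}(\bigcup_{i=1}^M\Lambda^i;E)\le\log M+\max_i\operatorname{Cap}(\Lambda^i;E)$.

(c) For any bounded positive $\lambda^*$, $\operatorname{Cap}(\Lambda;E)\le\sup_{\lambda\in\Lambda}\int_E(\lambda-\lambda^*)^2/\lambda^*$.

(d) For $u\ge1$, $\operatorname{Cap}(u\Lambda;E)\le u\operatorname{Cap}(\Lambda;E)$.

(e) $\operatorname{Cap}(\Lambda_n;\Omega)\le R_n(C)\le(1+n^{-1/2})\operatorname{Cap}(\Lambda_n;\Omega)$.

*Proof:* Part (a) follows from data processing and the conditional independence of the process on disjoint sets. For (b), apply the chain rule with the index of a subfamily containing $\lambda$. For (c), the information is at most the largest divergence from the process with intensity $\lambda^*$. That divergence is
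$$\int_E\{\lambda\log(\lambda/\lambda^*)-\lambda+\lambda^*\}\le\int_E(\lambda-\lambda^*)^2/\lambda^*.$$

For a fixed prior, let $I_m$ be the information in $m$ conditionally i.i.d. observations. It is nondecreasing and concave in $m$, with $I_0=0$, because $I_{m+1}-I_m=I_1-I(X^m;X_{m+1})$. If $u=p/q$, take the observations to be Poisson processes with intensity $\lambda/q$. Their superposition is sufficient, so $I_p\le(p/q)I_q$ gives (d). For irrational $u$, approximate from above and use thinning.

For (e), the process is equivalent to a sample from $f$ whose size $M$ is Poisson with mean $n$, independently of $f$. Concavity gives $\mathbb EI_M\le I_n$ and $I_M\ge\min(1,M/n)I_n$. Since $\mathbb E(1-M/n)_+\le1/(2\sqrt n)$, the claim follows from (1). □

Let $\mathcal H_A$ be the set of functions $\lambda:\mathbb R^d\to[0,A]$ with $[\lambda]\le1$, and put $\kappa_A(L)=\operatorname{Cap}(\mathcal H_A;[0,L]^d)$. This is finite by (c). By (a) and translation invariance, $\kappa_A(L)\le\lceil L/L_0\rceil^d\kappa_A(L_0)$ for all $L,L_0>0$. We may therefore define
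$$\gamma(A)=\inf_{L>0}\frac{\kappa_A(L)}{L^d}=\lim_{L\to\infty}\frac{\kappa_A(L)}{L^d},\qquad\gamma=\gamma_{s,d}=\sup_{A>0}\gamma(A). \tag{5}$$
Thus $\gamma$ is the capacity per unit volume under the smoothness constraint, in the limit of a large peak constraint.

To see that $\gamma>0$, use a hypercube as in [15], but built on the zero function. Place a small fixed smooth bump in each unit lattice cube, and switch the bumps on or off by independent fair bits. The resulting functions lie in $\mathcal H_1$, and each cube contributes the same positive information.

### B. An adaptive description of the intensity

Dyadic cubes are obtained from $\Omega$ by repeated halving. Call a dyadic cube $B$ of side $t$ *marked* for $\lambda$ if
$$\inf_B\lambda<t^{2s+d}.$$
The parent of a marked cube is marked. Hence the total volume $V_t(\lambda)$ of marked cubes of side $t$ is nondecreasing in $t$.

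*Lemma 2:* Let $\Lambda$ consist of nonnegative functions on $\Omega$ with $[\lambda]\le1$ and $|D^i\lambda|\le ST^{s-i}$ for $0\le i\le k$. Fix a dyadic side $t_0$, and put
$$N=1+\max_{\lambda\in\Lambda}\sum_{t\ge t_0}V_t(\lambda)/t^d,$$
where the sum is over dyadic sides. Then $\Lambda$ can be split into at most $e^{KN}$ groups with the following properties. Within each group $\Lambda'$, the marked cubes of side at least $t_0$ are the same. If $U$ is the union of those of side $t_0$, then for every measurable $E\subset\Omega$,
$$\operatorname{Cap}(\Lambda';E)\le KN+K\sup_{\lambda\in\Lambda'}\int_{E\cap U}\frac{t_0^{2s}}{\lambda+t_0^s}. \tag{6}$$
Here $K$ depends only on $s,d,S$.

*Proof:* Form the tree consisting of $\Omega$ and the children of all marked cubes of side greater than $t_0$. It has at most $2^dN$ nodes. At the center of a node $B$ of side $t$, round each partial derivative $\partial^\alpha\lambda$, $|\alpha|\le k$, down to a multiple of $t^{s-|\alpha|}$. Let $P_B$ be the polynomial with these derivatives. By (3),
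$$|\partial^\alpha(\lambda-P_B)|\le Kt^{s-|\alpha|}\quad\text{on }B.$$
There are at most $K$ choices for the root polynomial, and at most $K$ choices for a child's polynomial given its parent's. Group the functions according to the polynomials and marks at all nodes. This gives at most $e^{KN}$ groups.

The leaves partition $\Omega$. On a leaf $B$ of side $t$, define $\lambda^*$ by adding a sufficiently large fixed multiple of $t^s$ to $P_B$. Throughout the group,
$$\lambda+t^s\le\lambda^*\le\lambda+Kt^s.$$
On an unmarked leaf we have $\lambda^*\ge t^{2s+d}$, so $\int_B(\lambda-\lambda^*)^2/\lambda^*\le K$. The marked leaves make up $U$. Now apply Lemma 1(c). □

The lemma applies to $\Lambda_n$ with $S=C^{-1}+\sqrt d$. By (4), it also applies to $\mathcal H_A$ with $S=1$ and $t_0=1$, if $T$ is a sufficiently large power of two. In that case $N\le3T^d$, so $\kappa_A(T)\le KT^d$ with $K$ independent of $A$. Therefore
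$$0<\gamma<\infty.$$

### C. Comparison with the Poisson capacity

To compare $\Lambda_n$ with $\mathcal H_A$ without losing a constant factor, we need to cut off a function while barely changing its Hölder constant.

*Lemma 3:* Let $G\subset\mathbb R^d$ be closed and nonempty, let $a>0$, let $J\ge1$ be an integer, and put $\rho=4^{J+1}a$. There is a smooth $\chi:\mathbb R^d\to[0,1]$, equal to one within distance $a$ of $G$ and to zero at distance at least $3\rho/4$, with the following property. Suppose $[u]\le1$ on a convex domain containing $G$, and $|D^iu|\le a^{s-i}$ on $G$ for $0\le i\le k$. Then
$$\max\{[\chi u],[(1-\chi)u]\}\le1+K/J,\qquad|D^i(\chi u)|\le K\rho^{s-i}\quad(0\le i\le k),$$
where $K$ depends only on $s,d$.

*Proof:* Put $r(x)=a+\operatorname{dist}(x,G)$. By (3), $|D^iu|\le Kr^{s-i}$.

For $1\le l\le J$, let $a_l=4^la$. Convolve the indicator of $\{\operatorname{dist}(\cdot,G)\le2a_l\}$ with a standard mollifier of radius $a_l$, and call the result $\chi_l$. It equals one up to distance $a_l$ and zero from distance $3a_l$ on. These transition regions are disjoint for different $l$. Hence $\chi=J^{-1}\sum_l\chi_l$ satisfies
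$$|D^i\chi|\le(K/J)r^{-i},\qquad1\le i\le k+1.$$
Leibniz's rule gives the asserted bounds on $D^i(\chi u)$. It also shows that $\Phi=D^k(\chi u)-\chi D^ku$ satisfies
$$|\Phi|\le(K/J)r^\nu,\qquad|D\Phi|\le(K/J)r^{\nu-1}.$$

Take $x,y$ with $r(x)\le r(y)$, and put $t=|x-y|$. We claim that
$$|\Phi(x)-\Phi(y)|\le\frac KJt^\nu,\qquad|\chi(x)-\chi(y)|\le\frac KJ\Big(\frac t{r(x)}\Big)^\nu. \tag{7}$$
If $t\le r(x)/2$, integrate the derivative bounds along the segment. Otherwise $r(y)\le3t$, and the bound on $|\Phi|$ gives the first inequality. Moreover, $\chi_l(x)\ne\chi_l(y)$ then forces $r(x)/4\le a_l\le3t$. The number of such $l$ is at most $1+\log_4(12t/r(x))\le K(t/r(x))^\nu$, which gives the second.

The increment of $D^k(\chi u)$ from $x$ to $y$ is
$$\chi(y)\{D^ku(y)-D^ku(x)\}+\{\chi(y)-\chi(x)\}D^ku(x)+\Phi(y)-\Phi(x).$$
By (7), its norm is at most $(1+K/J)t^\nu$. The same argument applies to $1-\chi$. □

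*Lemma 4:* Let $0<\varepsilon<1$. For $T\ge K_\varepsilon$, there are dyadic sides $t_0,L'$ with $1/\varepsilon\le t_0\le L'\le K_\varepsilon$ such that
$$\operatorname{Cap}(\Lambda_n;\Omega)\le(\gamma+K\varepsilon)V+KN+K_\varepsilon T^{d-1}. \tag{8}$$
Here $V=\max_{\lambda\in\Lambda_n}V_{L'}(\lambda)$, and $N$ is as in Lemma 2.

*Proof:* Take $t_0\in[1/\varepsilon,2/\varepsilon)$ and $\eta=\varepsilon(\varepsilon/2)^s$, so that $\eta t_0^s\le\varepsilon$. Call the dyadic cubes of side $t_0$ *cells*, and those of side $L=mt_0$ *blocks*. We first choose a power of two $m$ and a number $b$, both depending on $\varepsilon$, so that in any block with $\sup\lambda>b$ the fraction of marked cells is at most $\eta$.

A nonzero polynomial vanishes only on a null set. By compactness, there is $\sigma>0$ such that every nonzero polynomial $P$ of degree at most $k$ and every cube $B$ satisfy
$$\big|\{x\in B:|P(x)|\le\sigma\sup\nolimits_B|P|\}\big|\le\eta|B|.$$
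Let $P$ be the Taylor polynomial of $\lambda$ at the center of a block $B$ with $\sup_B\lambda>b$. Then $M=\sup_B|P|\ge b-KL^s$, and $|DP|\le KM/L$ on $B$. On each marked cell of $B$,
$$|P|\le t_0^{2s+d}+KL^s+KM/m.$$
Taking first $m$ and then $b$ large makes this at most $\sigma M$, as required.

By (4), there is $a\le K_\varepsilon$ such that $|D^i\lambda|\le a^{s-i}$, $0\le i\le k$, on every block with $\sup\lambda\le b$. In Lemma 3, choose $J$ so that $K/J\le\varepsilon$, and let $A=K\rho^s$ be the resulting bound on $\chi u$. By (5), there is a dyadic side $L'$ with $L\le L'\le K_\varepsilon$ and $\kappa_A(L')\le(\gamma+\varepsilon)L'^d$.

Let $G$ be the union of the marked blocks that have $\sup\lambda\le b$ and lie at distance greater than $\rho$ from $\partial\Omega$. Refine the groups of Lemma 2 so that $G$ is constant in each. This multiplies their number by at most $2^N$. Fix one such group $\Lambda'$.

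Every marked cell lies in a marked block. Thus $|U\setminus G|\le\eta V+K_\varepsilon T^{d-1}$, and (6) gives
$$\operatorname{Cap}(\Lambda';\Omega\setminus G)\le KN+K\varepsilon V+K_\varepsilon T^{d-1}.$$
If $G$ is nonempty, apply Lemma 3. For $\lambda\in\Lambda'$, the function $\chi\lambda$ vanishes near $\partial\Omega$, so extending it by zero does not increase its Hölder constant. The extension lies in $(1+\varepsilon)\mathcal H_A$ and equals $\lambda$ on $G$. Since $G$ is covered by at most $V/L'^d$ cubes of side $L'$,
$$\operatorname{Cap}(\Lambda';G)\le(1+\varepsilon)(\gamma+\varepsilon)V.$$
Add the two estimates and use Lemma 1(b). □

Lemma 3 also supplies our lower bounds. Fix $0<\varepsilon<\min(1,\gamma)$, and choose $A$ with $\gamma(A)\ge\gamma-\varepsilon$. By (4), there is an $a$ such that $|D^i\lambda|\le a^{s-i}$ everywhere, for all $\lambda\in\mathcal H_A$ and $0\le i\le k$. Choose $J$ with $K/J\le\varepsilon$. Given a nonempty closed $G\subset\Omega$, with $T\ge1$, define
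$$p_\lambda(x)=\frac{CT^{-s}}{1+\varepsilon}(\chi\lambda)(Tx),\qquad\lambda\in\mathcal H_A.$$
These functions are nonnegative, vanish at distance at least $\rho/T$ from $G/T$, and satisfy
$$[p_\lambda]\le C,\qquad|D^ip_\lambda|\le K_\varepsilon T^{-\nu}\quad(0\le i\le k). \tag{9}$$
If each $p_\lambda$ agrees on $G/T$ with some member of $LIP_d(s,C)$, then Lemma 1(d) and (e) give
$$R_n(C)\ge\operatorname{Cap}(\mathcal H_A;G)/(1+\varepsilon). \tag{10}$$

### D. The unit interval

Let $d=1$ and $C_s\le C\le\bar C$, with $\bar C$ fixed. Put
$$c_s=\frac{s+1}{C_s}=\prod_{i=1}^k\frac1{\nu+i},\qquad\ell=1-(C_s/C)^{1/(s+1)},\qquad f_0(x)=Cc_s(x-\ell)_+^s.$$
Then $\int_0^1f_0=1$ and $f_0^{(k)}(x)=C(x-\ell)_+^\nu$. It follows that $f_0\in LIP_1(s,C)$. This density vanishes on $[0,\ell]$, and the next lemma shows that no member of the class is small on a much larger set.

*Lemma 5:* Divide $[0,1]$ into equal intervals of length $\delta$. For $f\in LIP_1(s,C)$, the intervals that meet $\{f\le\delta^{k+1}\}$ have total length at most $\ell+K\delta$.

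*Proof:* List these intervals from left to right as $B_1,\dots,B_M$. We may assume $M\ge2k+1$. Choose $z_i\in B_i$ with $f(z_i)\le\delta^{k+1}$. Let $O=[0,1]\setminus\bigcup_iB_i$, and put
$$w=|O|=1-M\delta,\qquad y(x)=|O\cap[0,x]|.$$
For $0\le i\le k$, let $y_i$ be the constant value of $y$ on $B_{2i+1}$.

Fix $x\in O$. Let $p$ be the larger of $2k+1$ and the number of intervals $B_i$ to the left of $x$. The points $x_i=z_{p-2k+2i}$, $0\le i\le k$, are at least $\delta$ apart, and
$$|x-x_i|\le|y(x)-y_i|+(2k+1)\delta. \tag{11}$$
Indeed, at most $2k+1$ of the listed intervals contribute length between $x$ and $x_i$. Also $y(x_i)=y_i$ if $p=2k+1$, and $y_i\le y(x_i)\le y(x)$ otherwise.

Let $P$ be the polynomial of degree at most $k$ that interpolates $f$ at $x_0,\dots,x_k$. Lagrange's formula gives $|P|\le(k+1)\delta$ on $[0,1]$. In terms of divided differences,
$$f(x)-P(x)=\big(f[x,x_1,\dots,x_k]-f[x_0,x_1,\dots,x_k]\big)\prod_{i=1}^k(x-x_i).$$
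The Hermite–Genocchi formula states that $f[x_0,\dots,x_k]=\mathbb Ef^{(k)}(\sum_i\theta_ix_i)/k!$, where $\theta$ is uniform on the probability simplex. Since $\mathbb E\theta_0^\nu=k!\,c_s$, we obtain
$$f(x)\le(k+1)\delta+Cc_s|x-x_0|^\nu\prod_{i=1}^k|x-x_i|.$$
By (11) and the weighted arithmetic–geometric mean inequality, the product of distances is at most a fixed convex combination of the quantities $(|y(x)-y_i|+K\delta)^s$.

The map $y$ carries Lebesgue measure on $O$ to Lebesgue measure on $[0,w]$. Since $y_i\in[0,w]$,
$$\int_0^w(|y-y_i|+K\delta)^s\,dy\le\frac{(w+K\delta)^{s+1}}{s+1}.$$
On each $B_i$ we have $f\le(1+C)\delta$. Consequently
$$1=\int_0^1f\le K\delta+(C/C_s)(w+K\delta)^{s+1}.$$
This gives $w\ge1-\ell-K\delta$. □

We can now evaluate the upper bound (8). Put $t_1=T^{s/(2s+1)}$ and $\beta=(2s+1)/(k+1)>1$. A marked interval of side $t$ corresponds to a dyadic interval of length $t/T$ that meets $\{f<C(t/t_1)^{2s+1}\}$. Apply Lemma 5 with the smallest dyadic $\delta$ that is at least
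$$\max\{t/T,\ C^{1/(k+1)}(t/t_1)^\beta\}.$$
We get
$$V_t(\lambda)\le\ell T+Kt+KT(t/t_1)^\beta.$$
This bound is trivial if the maximum exceeds one. Use it for $t\le t_1$, and use $V_t\le T$ for $t>t_1$. Summing over dyadic sides gives
$$N\le2\varepsilon\ell T+K\log T+KT/t_1,\qquad V\le\ell T+K_\varepsilon T/t_1.$$
Since $T/t_1=(Cn)^{1/(2s+1)}$, Lemmas 1(e) and 4 yield, for $n\ge K_\varepsilon$,
$$R_n(C)\le(\gamma+K\varepsilon)\ell T+K_\varepsilon n^{1/(2s+1)}. \tag{12}$$

For the lower bound, we place the functions $p_\lambda$ in the zero set of $f_0$. By (9), we can choose $g=K_\varepsilon T^{-\nu}$, independently of $G$, so that $|p_\lambda^{(k)}|\le C\nu g$. Suppose that $(\ell-g)T>\rho$, and take $G=[0,(\ell-g)T-\rho]$. Then $p_\lambda$ vanishes on $[\ell-g,1]$. For $n\ge K_\varepsilon$,
$$f_\lambda=p_\lambda+\Big(1-\int_0^1p_\lambda\Big)f_0$$
is a density. Its derivatives of orders $1,\dots,k$ are bounded by $C$, because the two terms have disjoint supports.

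The Hölder condition is immediate for two points that both lie in $[0,\ell]$ or both lie in $[\ell-g,1]$. If $x\le\ell-g$ and $y\ge\ell$, then
$$|f_\lambda^{(k)}(y)-f_\lambda^{(k)}(x)|\le C(y-\ell)^\nu+C\nu g\le C(y-\ell+g)^\nu\le C(y-x)^\nu.$$
The middle step uses the fact that $z^\nu$ has derivative at least $\nu$ on $(0,1]$. Thus $f_\lambda\in LIP_1(s,C)$, and (5) and (10) give
$$R_n(C)\ge\frac{\gamma-\varepsilon}{1+\varepsilon}\big(\ell T-K_\varepsilon T^{1-\nu}\big). \tag{13}$$
If $(\ell-g)T\le\rho$, this inequality holds trivially.

Finally, $\ell T=(C^{1/(s+1)}-C_s^{1/(s+1)})n^{1/(s+1)}$. For $C<C_s$, we have $R_n(C)\le R_n(C_s)$. Bounded values of $n$ are absorbed into the constants, since $R_n(C)\le n\log(1+C)$. Renaming $\varepsilon$ in (12) and (13) proves our main result.

***Theorem 1:*** *Let $d=1$ and $s=k+\nu\ge1$, and put*
$$\Delta(C)=\big(C^{1/(s+1)}-C_s^{1/(s+1)}\big)_+.$$
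*For every $\varepsilon>0$ and $\bar C<\infty$, there is $K=K(s,\varepsilon,\bar C)$ such that, for all $n\ge1$ and $0<C\le\bar C$,*
$$(\gamma_{s,1}-\varepsilon)\Delta(C)\,n^{\frac1{s+1}}-Kn^{\frac{1-\nu}{s+1}}\ \le\ R_n(C)\ \le\ (\gamma_{s,1}+\varepsilon)\Delta(C)\,n^{\frac1{s+1}}+Kn^{\frac1{2s+1}}.$$

***Corollary:*** *Let $d=1$ and $s\ge1$. As $n\to\infty$, the following hold.*

*(i) If $0<C\le C_s$, then $R_n(C)\asymp n^{1/(2s+1)}$.*

*(ii) If $C>C_s$, then $R_n(C)\sim\gamma_{s,1}\Delta(C)\,n^{1/(s+1)}$.*

*(iii) If $\nu\ge1/2$, in particular if $s$ is an integer, then uniformly for $C$ in compact subsets of $(0,\infty)$,*
$$R_n(C)\asymp n^{1/(2s+1)}+(C-C_s)_+\,n^{1/(s+1)}.$$

*(iv) For $s=1$ and $C>2$, $R_n(C)\sim\gamma_{1,1}(\sqrt C-\sqrt2)\sqrt n$, where $1/6<\gamma_{1,1}<5/3$.*

*Proof:* Everything except the numerical bounds follows from Theorem 1, (2), and monotonicity in $C$. For (iii), note that $(1-\nu)/(s+1)<1/(2s+1)$.

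To bound $\gamma_{1,1}$ from below, switch adjacent triangular bumps of base $3$ and height $3/2$ on or off by independent fair bits. Put $q=e^{-9/4}$, and let $H_2$ be the binary entropy. Observing whether a base interval contains a point gives information $H_2((1-q)/2)-H_2(q)/2>0.51$. Hence $\gamma_{1,1}>1/6$.

For the upper bound we use the approximation in [9]. Each $\lambda\in\mathcal H_A$ is within $\delta$ on $[0,L]$ of a continuous function $g$ with $g(0)=\delta\lfloor\lambda(0)/\delta\rfloor$ and slope $\pm1$ on successive intervals of length $\delta$. To construct it, choose slope $+1$ on $[x,x+\delta]$ exactly when $\lambda(x+\delta)\ge g(x)$. The function $\lambda^*=\max(g,\delta)$ is also within $\delta$ of $\lambda$, so $(\lambda-\lambda^*)^2/\lambda^*\le\delta$. Lemma 1(b) and (c) give $\gamma(A)\le(\log2)/\delta+\delta$. Therefore $\gamma_{1,1}\le2\sqrt{\log2}<5/3$. □

### E. The unit cube

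For general $d$, the role of $\ell$ is played by the nondecreasing function
$$v(C)=\sup\{|\{f=0\}|:f\in LIP_d(s,C)\}.$$
It is positive for all sufficiently large $C$.

In Lemma 4 we have $N\le1+2\varepsilon T^d$. On the part of $Q$ corresponding to marked cubes of side $L'$, the Lipschitz bound gives
$$f\le\tau_n:=CT^{-s}L'^{2s+d}+C\sqrt d\,L'/T,$$
and $\tau_n\to0$. Any sequence $f_n$ in the class has a subsequence converging uniformly to a member $f$. Along it, $\{f_n\le\tau_n\}\subset\{f\le\tau\}$ eventually, for each $\tau>0$. Hence $V\le(v(C)+o(1))T^d$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (8), we get
$$\limsup R_n(C)/T^d\le\gamma v(C).$$

For the lower bound, take $C'<C$ and $f\in LIP_d(s,C')$ with $|\{f=0\}|>0$. Let $F$ be the closed set on which $D^if=0$ for all $0\le i\le k$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this successively to the derivatives of $f$ shows that $|F|=|\{f=0\}|$.

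Apply Lemma 3 to $f/C'$ and $F$, taking $J$ large and then $a=a'$ small. After normalization, $(1-\chi)f$ becomes a density $f_1\in LIP_d(s,C'')$, with $C''<C$, that vanishes within distance $a'$ of $F$.

Divide $Q$ into $m^d$ equal cubes of diameter at most $a'/4$, and let $W$ be the union of those meeting $F$. Construct $p_\lambda$ with $G=TW$. For large $T$, it vanishes at distance at least $a'/2$ from $F$. We claim that
$$p_\lambda+\Big(1-\int_Qp_\lambda\Big)f_1\in LIP_d(s,C)$$
for large $T$. Only the Hölder condition needs checking, and only when one point is within $a'/2$ of $F$ and the other is farther than $a'$. In that case the contribution of $p_\lambda$ is at most $K_\varepsilon T^{-\nu}$, which is eventually below $(C-C'')(a'/2)^\nu$. This proves the claim, so (10) applies. By (5) and subadditivity,
$$\operatorname{Cap}(\mathcal H_A;TW)\ge\kappa_A(T)-m^d(1-|W|)\kappa_A(T/m)=(\gamma(A)|W|+o(1))T^d.$$
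Since $|W|\ge|F|$, we conclude that $\liminf R_n(C)/T^d\ge\gamma v(C-)$, where $v(C-)$ is the left limit.

When $s=1$, the two bounds always agree. Suppose $f\in LIP_d(1,C)$ has a zero set $Z$ of positive measure. Remove from $Z$ an arbitrarily small open ball centered in $Z$, leaving $Z'$. The function $g=\operatorname{dist}(\cdot,Z')$ is at least $f/C$, with strict inequality near the center. Thus $g/\int_Qg$ has Lipschitz constant less than $C$ and vanishes on $Z'$. It follows that $v(C-)=v(C)$.

***Theorem 2:*** *For all $d\ge1$, $s\ge1$, and $C>0$,*
$$\gamma_{s,d}\,v(C-)\le\liminf_{n\to\infty}\frac{R_n(C)}{(Cn)^{d/(s+d)}}\le\limsup_{n\to\infty}\frac{R_n(C)}{(Cn)^{d/(s+d)}}\le\gamma_{s,d}\,v(C).$$
*In particular, the limit exists and equals $\gamma_{s,d}\,v(C)$ for all but countably many $C$. If $s=1$, this holds for every $C$.*

### F. Intermediate rates

In higher dimensions, a zero of finite order along a hypersurface can determine the rate. Let $d\ge3$, let $j\ge4$ be even, and let $s\ge j+1$. With $u=d^{-1/2}(1,\dots,1)$, define
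$$a_j=\frac{e^{\sqrt d}\,j!}{\int_Q(u\cdot x)^j\,dx},\qquad b_j=\frac{(j+1)!}{\int_Q|x|^{j+1}\,dx}.$$
Integration over $[1-1/j,1]^d$ shows that the first denominator is at least $d^{j/2}j^{-d}/4$. On $Q$ we have
$$|x|^2\le\sum_ix_i\le d\exp\Big(-d^{-1}\sum_i(1-x_i)\Big),$$
so the second denominator is at most $d^{(j+1)/2}(2d/j)^d$. Hence $b_j/a_j\to\infty$ as $j\to\infty$. Take $j$ large enough that $a_j<b_j$, and fix $C\in(a_j,b_j)$. In this subsection, constants may depend on $j$ and $C$.

*Lemma 6:* There are $\eta,K>0$ such that, for every $f\in LIP_d(s,C)$ and $0<\delta\le1$, the set $\{f\le\eta\delta^j\}$ can be covered by $K\delta^{1-d}$ balls of radius $\delta$.

*Proof:* Along every line, the $j$th derivative of $f$ is $C$-Lipschitz. If $D^if(z)=0$ for $0\le i\le j$, then $f(x)\le C|x-z|^{j+1}/(j+1)!$. The integral of this bound is convex in $z$ and so is largest at a corner. This would give $1\le C/b_j$, which is false. By compactness, there is $c>0$ such that
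$$\max_{0\le i\le j}|D^if(z)|\ge c\quad\text{for all }f\text{ and }z.$$
By equicontinuity, there is then $r>0$ such that one of two alternatives holds on each set $Q\cap B(z,2r)$, $z\in Q$. Either $f\ge c/2$ there, or there are an order $1\le i\le j$ and a spherical cap of radius $r$ such that $\partial_w^if$ has no zero there for any direction $w$ in the cap.

Fix a finite set $\mathcal W$ of directions such that no nonzero homogeneous polynomial of degree at most $j$ vanishes on all the points of $\mathcal W$ in any cap of radius $r$. To obtain it, cover the sphere by finitely many caps of radius $r/2$, and choose in each a finite set that determines such polynomials.

We claim that the following holds if $\eta$ is small enough. Suppose $\delta\le\eta$, $f(x)\le\eta\delta^j$, and $B(x,2\delta)\subset Q$. Then each cap of radius $r$ contains a $w\in\mathcal W$ such that every line in direction $w$ through $B(x,\eta\delta)$ contains a zero of $\partial_wf$ in $B(x,2\delta)$.

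Otherwise, take counterexamples with $\eta\to0$. Passing to a subsequence, we may assume that their caps contain the same points of $\mathcal W$. Put
$$g(y)=\frac{f(x+\delta y)}{\max_{0\le i\le j}\delta^i|D^if(x)|},\qquad|y|\le2.$$
The denominator is at least $c\delta^j$. Thus $g(0)\le\eta/c$, and $g$ differs by $O(\delta)$ from its Taylor polynomial of degree $j$. A further subsequence converges uniformly to a nonzero polynomial $P$, nonnegative on the ball, with $P(0)=0$.

Choose $w\in\mathcal W$ in the caps at which some homogeneous component of $P$ is nonzero. Then $P(\pm tw)>0$ for some $t\in(0,1)$. Far along the subsequence, $g(y\pm tw)>g(y)$ for all $|y|\le\eta$. Each of these segments therefore has an interior minimum, a contradiction. This proves the claim.

Now cover $Q$ by $K$ balls $B(z,r)$ and consider one of them. It suffices to treat small $\delta$. Take a maximal $4\delta$-separated set of points $x\in B(z,r)$ with $f(x)\le\eta\delta^j$ and $B(x,2\delta)\subset Q$. If it is nonempty, the second alternative holds. Assign to each $x$ a direction $w$ in the corresponding cap, as in the claim.

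By Rolle's theorem, a line in direction $w$ contains fewer than $j$ zeros of $\partial_wf$ in $Q\cap B(z,2r)$. The balls $B(x,2\delta)$ are disjoint. Hence the projections onto $w^\perp$ of the balls $B(x,\eta\delta)$ assigned to $w$ cover each point fewer than $j$ times. Comparing volumes shows that there are at most $K\delta^{1-d}$ points. The boundary layer of $Q$ of width $2\delta$ can also be covered by $K\delta^{1-d}$ balls of radius $\delta$. □

Take $\delta=\max\{h,(\tau/\eta)^{1/j}\}$ in Lemma 6. It follows that $\{f\le\tau\}$ meets at most $Kh^{-d}(h+\tau^{1/j})$ dyadic cubes of side $h$; this bound is trivial if $\delta>1$. In particular, $|\{f\le\tau\}|\le K\tau^{1/j}$. Summing over dyadic levels of $f$ gives
$$\int_Q(f+\tau)^{-1}\le K\tau^{1/j-1}. \tag{14}$$

Put
$$h_1=n^{-1/(d-1+s+s/j)},\qquad h_2=n^{-1/(2s+d)},$$
and apply Lemma 2 with $t_0/T\in[h_1,2h_1)$. A marked cube of side $hT$ corresponds to a cube that meets $\{f<C^2(h/h_2)^{2s+d}\}$. The number of these cubes is at most
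$$Kh^{1-d}+Kh^{-d}\min\{1,(h/h_2)^{(2s+d)/j}\}.$$
On $[h_1,1]$, the second term is largest at $h_1$ or at $h_2$. At both points it is smaller than $h_1^{1-d}$ by a power of $n$. At $h_2$, this follows from $d(1-1/j)>2$. At $h_1$, it follows from
$$(h_1/h_2)^{2s+d}=h_1^{s+1-s/j},\qquad s+1-s/j>j.$$
There are $O(\log n)$ dyadic sides, so $N\le Kh_1^{1-d}$. By (14), the integral in (6) is at most
$$Knh_1^{2s}\int_Q(f+h_1^s)^{-1}\le Knh_1^{s+s/j}=Kh_1^{1-d}.$$
Lemmas 1 and 2 therefore give $R_n(C)\le Kh_1^{1-d}$.

For the converse, let $f_0$ now be the density proportional to $(u\cdot x-\xi)^j$, with $\xi>0$ small. It has $[f_0]=0$. Its derivatives are bounded by $e^{\sqrt d}j!/\int_Q(u\cdot x-\xi)^j\,dx$, which is less than $C$ because $C>a_j$.

Choose order $h_1^{1-d}$ disjoint balls $B(z_i,h_1)\subset Q$ with centers on the hyperplane $u\cdot x=\xi$. Let $\psi\ge0$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. Let $\psi_0$ be a fixed smooth density supported in $Q$, away from the hyperplane. For independent fair bits $\omega_i\in\{0,1\}$, put
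$$p=\theta h_1^s\sum_i\omega_i\psi\big((\cdot-z_i)/h_1\big),\qquad f=f_0+p-\Big(\int_Qp\Big)\psi_0.$$
We have $[p]\le K\theta$, while $p$ and its derivatives up to order $k$ tend uniformly to zero. Thus $f\in LIP_d(s,C)$ for a small fixed $\theta>0$ and all large $n$.

In the Poisson process with intensity $nf$, count the points in each slab
$$\{x:|x-z_i|\le h_1/2,\ |u\cdot x-\xi|\le h_1^{s/j}\}.$$
The slab has volume of order $h_1^{d-1+s/j}$, and $f_0\le Kh_1^s$ on it. The count is therefore Poisson with mean $\mu+\omega_i\mu'$, where $0\le\mu\le K$ and $1/K\le\mu'\le K$. By continuity and compactness, it carries at least $1/K$ nats about $\omega_i$. The pairs of bits and counts are independent, so Lemma 1(e) gives $R_n(C)\ge h_1^{1-d}/K$.

***Theorem 3:*** *Let $d\ge3$. For every sufficiently large even $j$, depending only on $d$, the interval $(a_j,b_j)$ is nonempty. For such $j$, every $s\ge j+1$, and every $C\in(a_j,b_j)$,*
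$$R_n(C)\asymp n^{(d-1)/(d-1+s+s/j)}.$$
*This exponent lies strictly between $d/(2s+d)$ and $d/(s+d)$.*

*Remarks:*

1) On $[0,1]$, the rate changes when a density can vanish on an interval. For example, $LIP_1(2,C)$ contains the density $2x$ as soon as $C\ge2$, yet its redundancy has order $n^{1/5}$ up to and including $C=6$. For $C>6$, it is asymptotic to $\gamma_{2,1}(C^{1/3}-6^{1/3})n^{1/3}$.

2) Only two exponents occur for fixed $s$ and $C$ on the interval. By Theorem 3, for each $d\ge3$ the number of exponents obtained by varying $C$ tends to infinity with $s$.

3) We have not determined the leading constant for $C\le C_s$, the constants in Theorem 3, or a closed form for $\gamma_{s,d}$. We also do not know whether Theorem 2 has any exceptional radii when $d\ge2$ and $s>1$.
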